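\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SR}{\mathrm{SR}}

\title{\Large\textbf{The Price of Multi-dimensional Contexts\\ in Low-rank Tensor Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In online advertising, some modes of a reward tensor, such as the user and the day, are drawn by the environment, and the platform chooses the others. We determine how many interactions are needed to learn a near-optimal policy when this tensor has low rank. With $d_0$ context modes of size $p$, with $K$ arms and with fixed rank, the minimax sample size at a small accuracy $\varepsilon$ is $(K+pK^{1-1/d_0})/\varepsilon^2$, up to subpolynomial factors. For a $p\times p\times p$ tensor with two context modes this is $p^{3/2}/\varepsilon^2$, although the tensor has only $O(p)$ parameters. Thus the threshold $p^{3/2}$, which in tensor completion restricts only efficient algorithms, here restricts all algorithms. The lower bound holds at rank two and implies cumulative regret $p^{3/4-o(1)}\sqrt n$ over $n$ steps. It rests on a second moment inequality for adaptively collected data. The matching algorithm, \texttt{block audit}, needs no incoherence, no condition number and no knowledge of the context distribution. It runs in polynomial time for two context modes with uniform contexts. We also determine how the rate improves when the decision modes are incoherent.
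\end{abstract}

\section{Introduction}

A platform that displays advertisements does not decide who visits or when. If the mean rewards form a user$\times$day$\times$advertisement tensor, the first two indices are handed to the platform and only the third is its decision. Zhou et al.\ (2020) introduced low-rank tensor bandits and called this version the contextual tensor bandit. Their two frequentist regret bounds concern the version without context. For an order-$d$ tensor with sides $p$, both include an initialization of order $p^{d/2}$ steps, inherited from tensor completion. For the contextual version they proposed a heuristic based on ensemble sampling. They also bounded the Bayes regret of approximate Thompson sampling by a term of order $\sqrt{p^dn}$ plus an approximation error, and left open how far low rank can reduce the dependence on $p$.

A natural target is the parameter count. For a reward matrix with $S$ contexts and $K$ arms, about $(S+K)/\varepsilon^2$ interactions suffice to find an $\varepsilon$-optimal policy in several low-rank models (Lee et al., 2023; Jedra et al., 2024). One may therefore expect $(p+K)/\varepsilon^2$ for a tensor. We show that this fails as soon as there are two context modes and polynomially fewer arms than contexts, and we find the rate that replaces it.

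The reason is that the arms compete for contexts. Suppose that a single unknown arm carries a rank-one pattern of signs. Each context appears a limited number of times, so a typical arm can be tried on only a $1/K$ share of the traffic. The pattern is easiest to detect when that share is a cube, because a cube involves the fewest unknown signs. With $d_0$ context modes, such a cube has side $b=p/K^{1/d_0}$. Examining one arm then costs $b/\varepsilon^2$ steps, and examining all arms costs $pK^{1-1/d_0}/\varepsilon^2$.

We prove that this calculation gives the minimax rate. Theorem~\ref{thm:lower} shows that no adaptive algorithm does better. Theorem~\ref{thm:upper} shows that no tensor of fixed rank and no context distribution is harder. Both theorems allow unequal sides. For a $p_1\times p_2\times p_3$ tensor whose first two modes are contexts, the sample size is
\[
\big(\sqrt{p_1p_2p_3}+p_1+p_2+p_3\big)/\varepsilon^2 .
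\]
We also show that uniformly random exploration, which supplies the estimation data of \texttt{tensor epoch-greedy} in Zhou et al.\ (2020), loses a polynomial factor with any estimator. Table~\ref{tab} compares the rates.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Method & General $d_0\ge2$ & $d=3$, $d_0=2$\\ \hline
Generic contextual bandit algorithm & $pK$ & $p^2$\\
Matrix methods after unfolding, at best & $K+p^{d_0}$ & $p^2$\\ \hline
Lower bound, uniform exploration & $pK$ & $p^2$\\
\texttt{block audit}, polynomial time & $K+p^{d/2}$ & $p^{3/2}$\\
\texttt{block audit} & $K+pK^{1-1/d_0}$ & $p^{3/2}$\\
Lower bound, all algorithms & $K+pK^{1-1/d_0}$ & $p^{3/2}$\\ \hline
\end{tabular}
\caption{Sample size multiplied by $\varepsilon^2$, for small $\varepsilon$, fixed rank, uniform contexts and $K=p^{d-d_0}$ arms. Subpolynomial factors are omitted. The last four rows are proved here.}
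\label{tab}
\end{table}

Three lines of work are close to ours. The first concerns contextual and low-rank bandits. Lee et al.\ (2023) obtained the rate $(S+K)/\varepsilon^2$ when contexts fall into a few identical groups. Jedra et al.\ (2024) obtained it for incoherent, well-conditioned matrices. Our algorithm borrows from Lee et al.\ the random assignment of arms at several scales, and applies it to blocks of contexts. EXP4 (Auer et al., 2002), run on a net of tensors, gives the first row of Table~\ref{tab}. Its rate is nearly optimal for a worst-case function class (Agarwal et al., 2012), but by Theorem~\ref{thm:upper} it is not optimal for learning a policy in ours. Shi et al.\ (2023) proved a regret lower bound for tensor bandits whose arms fill the unit ball. Liu et al.\ (2026) proved bounds of the order of the parameter count when the candidate arms are fresh random tensors. Neither model has context modes.

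The second line is tensor completion. A bounded tensor of fixed rank can be estimated from about $p$ random entries (Ghadermarzy et al., 2019). Known efficient methods use about $p^{d/2}$ entries (Xia et al., 2021), and there is evidence that this gap is computational (Barak and Moitra, 2016). Our lower bound makes no computational assumption. From Krishnamurthy and Singh (2013) we take the idea of testing each column cheaply and observing in full only the columns that fail. The role of cubes is familiar from communication lower bounds for matrix multiplication (Irony et al., 2004).

The third line concerns detection. The second moment method is standard for fully observed spiked tensors (Montanari et al., 2015; Perry et al., 2020). Lower bounds for adaptive designs are known for linear measurements and matrix--vector queries (Arias-Castro et al., 2013; Simchowitz et al., 2018; Kacham and Woodruff, 2023). Our problem has a separate budget for each entry, and we need a bound that is sensitive to these budgets. Lemma~\ref{lem:adapt} transfers a non-adaptive second moment bound to adaptive designs whenever the prior is uniform on a group of sign patterns. Its starting point is the gauge change of variables from spin glass theory (Nishimori, 2001).

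Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} gives the model, the lower bound and the algorithm. Section~\ref{sec:coh} treats incoherent decision modes. The proofs follow in the supplementary materials.

\section{Notation and Tensor Algebra}\label{sec:notation}

Let $[k]=\{1,\dots,k\}$. The Tucker ranks of $\cX\in\mathbb R^{p_1\times\cdots\times p_d}$ are the ranks of its $d$ matricizations, and $\|\cX\|_\infty$ is its largest absolute entry. All sides are at least $2$. The first $d_0$ modes are contexts, where $1\le d_0<d$, and we order them so that $p_1\ge\cdots\ge p_{d_0}$. Put
\[
S_k=p_1\cdots p_k,\qquad S=S_{d_0},\qquad K=p_{d_0+1}\cdots p_d .
\]
We write $\cX(c,a)$ for the entry with context $c=(i_1,\dots,i_{d_0})$ and arm $a=(i_{d_0+1},\dots,i_d)$. The function $X_a=\cX(\cdot,a)$ is the \emph{column} of arm $a$. If the Tucker ranks of $\cX$ are at most $r$, the same holds for each column and for its restriction to any product set of contexts. The columns then span a space of dimension at most $\rho=r^{d_0}$.

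For a function $f$ of the context, $\|f\|$ is its $L^2$ norm under the context distribution. The letter $C$ denotes a positive constant that depends only on $d$ and $r$ and may change between occurrences.

\section{Contextual Tensor Bandits}\label{sec:main}

At step $t\in[n]$ a context $c_t$ is drawn independently from a distribution $\nu$. The agent sees $c_t$, pulls an arm $a_t$, and receives $y_t=\cX(c_t,a_t)+\epsilon_t$.

\begin{assumption}\label{as:noise}
The $\epsilon_t$ are standard Gaussian, and each is independent of the past and of $(c_t,a_t)$.
\end{assumption}

\begin{assumption}\label{as:rank}
The Tucker ranks of $\cX$ are at most $r$, and $\|\cX\|_\infty\le1$.
\end{assumption}

After $n$ steps the agent returns a policy $\hat\pi$, which may be randomized. Its simple regret and the cumulative regret are
\begin{align*}
\SR_n&=\sum_c\nu(c)\Big[\max_a\cX(c,a)-\sum_a\hat\pi(a\mid c)\cX(c,a)\Big],\\
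\mathrm R_n&=\sum_{t=1}^n\Big[\max_a\cX(c_t,a)-\cX(c_t,a_t)\Big].
\end{align*}
The quantities that govern the problem are
\begin{equation}\label{eq:m}
m=\max\Big\{K,\ \max_{1\le k\le d_0}S_k^{1/k}K^{1-1/k}\Big\},\qquad b=m/K .
\end{equation}
Note that $\max(p_1,K)\le m\le\max(S,K)$. When all context sides equal $p$, we have $m=\max(K,pK^{1-1/d_0})$.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{as:noise} holds, $\nu$ is uniform and $n\ge\max(S,K)$. There is a prior on tensors with Tucker ranks at most $2$ and entries in $[1/4,3/4]$ under which every algorithm satisfies
\[
\E[\SR_n]\ge e^{-C\sqrt{\log m}}\sqrt{m/n},\qquad
\E[\mathrm R_n]\ge e^{-C\sqrt{\log m}}\sqrt{mn}.
\]
Suppose further that all sides equal $p$, $d_0\ge2$ and $n\ge SK$. For algorithms that pull arms independently and uniformly at random, the first bound holds, under another such prior, with $pK$ in place of $m$.
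\end{theorem}

\begin{remark}\upshape
These tensors satisfy $\sqrt{SK}\,\|\cX\|_\infty/\|\cX\|_F\le3$, so they meet the rank, boundedness and spikiness assumptions of Zhou et al.\ (2020). Their contextual application has $d=3$ and $d_0=2$. In that format, no algorithm can guarantee Bayes regret below $p^{3/4-o(1)}\sqrt n$ for $n\ge p^2$, even if it knows the prior.
\end{remark}

The difficulty in the proof is adaptivity. The agent may use the rewards of an arm to decide where to try that arm next, and the usual second moment formula then fails. The following lemma removes this difficulty.

Let $\cC$ be a finite set, and let $u$ be uniform on a subgroup of $\{-1,1\}^{\cC}$ under pointwise multiplication. For $w:\cC\to[0,\infty)$ put
\[
\Psi(w)=\E_u\exp\Big(\sum_cw(c)u(c)\Big).
\]
This is the second moment of the likelihood ratio for detecting $u$ in Gaussian noise, when entry $c$ is observed at a signal-to-noise ratio $w(c)$ fixed in advance.

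\begin{lemma}\label{lem:adapt}
Under a law $\PP_0$, let $(c_t,\alpha_t,\xi_t)_{t\le n}$ be a process in $\cC\times\mathbb R\times\mathbb R$, independent of $u$, such that $\xi_t$ is standard Gaussian given the past and $(c_t,\alpha_t)$. Put
\[
w(c)=\sum_t\alpha_t^2\,\one\{c_t=c\},\qquad
\bar Z=\E_u\exp\Big(\sum_t\big[\alpha_tu(c_t)\xi_t-\alpha_t^2/2\big]\Big).
\]
Let $J\ge1$ be an integer. If $\|w\|_1\le h$ and $\Psi(16^Jw)\le2$ almost surely, then
\[
\log\E_0\bar Z^2\le4^{-J^2}h+4^{-J-1}.
\]
\end{lemma}

Take $J$ of order $\sqrt{\log h}$. The lemma then says that adaptivity is worth at most a factor $e^{O(\sqrt{\log h})}$ in signal-to-noise ratio. This is the source of the subpolynomial factor in Theorem~\ref{thm:lower}.

\subsection{Block Audit}

Split context mode $j$ into $\max(1,\lfloor p_j/b\rfloor)$ intervals of nearly equal length. A product of such intervals is a \emph{block}. Every side of a block is at most $\lceil2b\rceil\le3b$. If exactly $k\ge1$ of the context sides are at least $b$, the number of blocks is at most $S_k/b^k$, which is at most $K$ by \eqref{eq:m}. If none is, there is one block. Having fixed $b$, $m$ and the blocks, we list some arms twice so that $K$ becomes a power of two. This at most doubles $K$.

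Put $L=\log(2nm)$, $\delta=e^{-4L}$ and $\ell=1+\log_2K$. For large constants $C_1$ and $C_2$, chosen in this order, let $T=\lceil C_1L\rceil$, and let $N$ be the largest multiple of $K$ with $T(2+2T\ell)N\le n$. Set
\[
\Lambda=C_1bL^3,\qquad\tau=4\Lambda K/N,\qquad\theta=C_2T\ell\tau .
\]
If $N=0$, the algorithm returns an arbitrary policy. It uses the tensor structure of the columns only through the following estimator.

\begin{lemma}\label{lem:block}
Suppose Assumptions~\ref{as:noise} and~\ref{as:rank} hold. There is an estimator which, from $N'\le n$ pulls of arm $a$ at independent contexts drawn from $\nu(\cdot\mid B)$ for a block $B$, returns $\hat f_{B,a}:B\to[-1,1]$ such that, with probability at least $1-\delta$,
\[
\sum_{c\in B}\nu(c\mid B)\big(\hat f_{B,a}(c)-X_a(c)\big)^2\le\Lambda/N' .
\]
If $d_0\le2$ and $\nu$ is uniform, it can be computed by one singular value decomposition.
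\end{lemma}

Algorithm~\ref{alg} keeps a short list of \emph{anchors}, which are columns estimated on all contexts. It expresses every arm through the anchors and then audits these expressions on blocks. An arm that fails the audit becomes a new anchor. The audit runs at several scales $q$ because an error may be spread over many blocks or concentrated on a few.

\begin{algorithm}[h]
\caption{\texttt{Block audit}}\label{alg}
\begin{algorithmic}[1]
\FOR{$j=0,1,\dots,T-1$}
\STATE \# \emph{regression phase}
\STATE Pull each arm $a$ for $N/K$ steps. Let $\hat X_a$ be the least squares fit to these data over $\cF_j=\{\sum_{i\le j}\beta_i\hat f_i:\|\beta\|_2\le1\}$, where $\cF_0=\{0\}$.
\STATE \# \emph{audit phase}
\FOR{each of $T$ audits and each $q\in\{1,2,4,\dots,K\}$}
\STATE Split the arms into $q$ equal groups. Assign to each block, independently, a uniformly random group.
\STATE For $N$ steps, pull a uniformly random arm from the group assigned to the block of $c_t$. Compute $\hat f_{B,a}$ for each assigned pair $(B,a)$.
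\STATE Observe $N$ further contexts, pulling any arm. Let $D_{B,a}$ be the average of $(\hat f_{B,a}-\hat X_a)^2\one_B$ over them.
\STATE Arm $a$ raises an alarm in this audit if $D_{B,a}>\theta/q$ for an assigned block $B$.
\ENDFOR
\STATE Flag the arms that raised an alarm in more than half of the $T$ audits.
\STATE If no arm is flagged, \textbf{return} the policy $c\mapsto\arg\max_a\hat X_a(c)$.
\STATE \# \emph{anchor phase}
\STATE Pull one flagged arm $a$ for $N$ steps, and set $\hat f_{j+1}=\sum_B\hat f_{B,a}\one_B$ from these data.
\ENDFOR
\STATE \textbf{return} an arbitrary policy.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Block Audit}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:noise} and~\ref{as:rank} hold. For every context distribution $\nu$ and every $n$, Algorithm~\ref{alg} uses at most $n$ steps and satisfies
\[
\E[\SR_n]\le C\log^6(2nm)\sqrt{m/n}.
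\]
If $d_0\le2$ and $\nu$ is uniform, it runs in time polynomial in $n$, $S$ and $K$.
\end{theorem}

Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the minimax simple regret is $\sqrt{m/n}$, up to the stated factors, for every fixed $r\ge2$ and all $n\ge\max(S,K)$.

\begin{remark}\upshape
Suppose $d_0\ge3$, all sides equal $p$ and $\nu$ is uniform. Merge the context modes into two modes of sizes $p^{\lceil d_0/2\rceil}$ and $p^{\lfloor d_0/2\rfloor}$. The ranks remain at most $\rho$, and \eqref{eq:m} becomes $\max(K,p^{d/2})$. Theorem~\ref{thm:upper} then gives the polynomial-time row of Table~\ref{tab}. We do not know whether efficient algorithms can do better.
\end{remark}

\begin{remark}\upshape
The bounds match for simple regret. For cumulative regret we prove only the lower bound, and we do not claim that it is sharp. We have not determined the dependence on $r$, nor the rate when $n<S$.
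\end{remark}

\section{Incoherent Decision Modes}\label{sec:coh}

The hard tensors in Theorem~\ref{thm:lower} have one exceptional arm. We now ask what is gained by limiting how exceptional an arm can be. Let $\Pi$ be the orthogonal projection of $\mathbb R^K$ onto the row space of the $S\times K$ matrix $(\cX(c,a))$. The \emph{coherence} of the arms is $K\max_a\Pi_{aa}$. It never exceeds $K$.

\begin{theorem}\label{thm:coh}
Let all sides equal $p$, let $r\ge3$ and $\mu\ge3$, and put
\[
m_\mu=K+p\min\{\mu,K^{1-1/d_0}\}.
\]
Consider all context distributions and all tensors that satisfy Assumption~\ref{as:rank} and have coherence at most $\mu$. Under Assumption~\ref{as:noise}, for $n\ge\max(S,K)$, the minimax value of $\E[\SR_n]$ lies between
\[
e^{-C\sqrt{\log p}}\sqrt{m_\mu/n}\qquad\text{and}\qquad C\log^6(np)\sqrt{m_\mu/n}.
\]
The lower bound uses uniform contexts and entries in $[1/4,3/4]$.
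\end{theorem}

The second term of $m_\mu$ grows linearly in $\mu$ and saturates at $\mu=K^{1-1/d_0}$. With one context mode it saturates at once, which is why coherence has no such cost for matrices.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. (2011), ``Improved algorithms for linear stochastic bandits,'' \emph{NeurIPS}.
\item Agarwal, A., Dud\'ik, M., Kale, S., Langford, J., and Schapire, R. (2012), ``Contextual bandit learning with predictable rewards,'' \emph{AISTATS}.
\item Arias-Castro, E., Cand\`es, E., and Davenport, M. (2013), ``On the fundamental limits of adaptive sensing,'' \emph{IEEE Transactions on Information Theory}, 59.
\item Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002), ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM Journal on Computing}, 32.
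\item Awerbuch, B. and Kleinberg, R. (2008), ``Online linear optimization and adaptive routing,'' \emph{Journal of Computer and System Sciences}, 74.
\item Barak, B. and Moitra, A. (2016), ``Noisy tensor completion via the sum-of-squares hierarchy,'' \emph{COLT}.
\item Ghadermarzy, N., Plan, Y., and Yilmaz, \"O. (2019), ``Near-optimal sample complexity for convex tensor completion,'' \emph{Information and Inference}, 8.
\item Irony, D., Toledo, S., and Tiskin, A. (2004), ``Communication lower bounds for distributed-memory matrix multiplication,'' \emph{Journal of Parallel and Distributed Computing}, 64.
\item Jedra, Y., R\'eveillard, W., Stojanovic, S., and Proutiere, A. (2024), ``Low-rank bandits via tight two-to-infinity singular subspace recovery,'' \emph{ICML}, arXiv:2402.15739.
\item Kacham, P. and Woodruff, D. (2023), ``Lower bounds on adaptive sensing for matrix recovery,'' arXiv:2311.17281.
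\item Krishnamurthy, A. and Singh, A. (2013), ``Low-rank matrix and tensor completion via adaptive sampling,'' \emph{NeurIPS}, arXiv:1304.4672.
\item Lee, C.-W., Liu, Q., Abbasi-Yadkori, Y., Jin, C., Lattimore, T., and Szepesv\'ari, C. (2023), ``Context-lumpable stochastic bandits,'' \emph{NeurIPS}, arXiv:2306.13053.
\item Liu, Z., Kang, Y., and Lee, T. C. M. (2026), ``Low-rank single-index bandits with unknown links: From matrices to tensors,'' arXiv:2609.33025.
\item Montanari, A., Reichman, D., and Zeitouni, O. (2015), ``On the limitation of spectral methods: From the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors,'' \emph{NeurIPS}.
\item Nishimori, H. (2001), \emph{Statistical Physics of Spin Glasses and Information Processing}, Oxford University Press.
\item O'Donnell, R. (2014), \emph{Analysis of Boolean Functions}, Cambridge University Press.
\item Perry, A., Wein, A., and Bandeira, A. (2020), ``Statistical limits of spiked tensor models,'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 56.
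\item Shi, C., Shen, C., and Sidiropoulos, N. (2023), ``On high-dimensional and low-rank tensor bandits,'' arXiv:2305.03884.
\item Simchowitz, M., El Alaoui, A., and Recht, B. (2018), ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' \emph{STOC}.
\item Tropp, J. (2012), ``User-friendly tail bounds for sums of random matrices,'' \emph{Foundations of Computational Mathematics}, 12.
\item Xia, D., Yuan, M., and Zhang, C.-H. (2021), ``Statistically optimal and computationally efficient low rank tensor completion from noisy entries,'' \emph{The Annals of Statistics}, 49.
\item Zhou, J., Hao, B., Wen, Z., Zhang, J., and Sun, W. W. (2020), ``Stochastic low-rank tensor bandits for multi-dimensional online decision making,'' arXiv:2007.15788.
\end{list}}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
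\begin{center}{\Large\bf Supplementary Materials}\end{center}

Section~\ref{sec:proofs} proves the three theorems, and Section~\ref{sec:adapt} proves Lemma~\ref{lem:adapt}. Section~\ref{sec:aux} contains Lemmas~\ref{lem:fixed}--\ref{lem:greedy} and the proof of Lemma~\ref{lem:block}.

\section{Proofs of Main Theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

Steps 1--4 treat a slightly larger family of instances, which also serves Theorem~\ref{thm:coh}. Write $\hat\pi(a)=\sum_c\nu(c)\hat\pi(a\mid c)$.

\textbf{Step 1: the instances.} Suppose $K\ge1000$. Fix $2\le k\le d_0$, $\lambda\in[0,1/4]$ and $z\in[-1,1]^K$. With the convention $0^{-2}=\infty$, put
\begin{gather*}
m'=S_k^{1/k}\min\{K^{1-1/k},\lambda^{-2}\},\qquad
J=3+\Big\lceil\sqrt{\log_4m'}\Big\rceil,\\
\kappa=2+\log(100S_k),\qquad
\gamma=\frac{16^{-J}}{404e\kappa},\qquad
\Delta=\sqrt{\gamma m'/n}.
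\end{gather*}
Since $S_k\le(m')^k$ and $m'\ge2$, we have $\gamma\ge e^{-C\sqrt{\log m'}}$. Let $u(c)=u_1(i_1)\cdots u_k(i_k)$, where the $u_j(i)$ are independent uniform signs. Then $u$ is uniform on a subgroup of $\{-1,1\}^{\cC}$, where $\cC=[p_1]\times\cdots\times[p_k]$. In Steps 2--4, contexts are counted by their first $k$ coordinates. Draw $a^*$ uniformly and independently of $u$, and set
\begin{equation}\label{eq:inst}
\cX(c,a)=\tfrac12+\Delta\,u(c)\,\omega_a,\qquad\omega_a=\one\{a=a^*\}+\lambda z_a .
\end{equation}
As $m'\le\max(S,K)\le n$, we have $\Delta\le\sqrt\gamma$, so the entries lie in $[1/4,3/4]$. For $\lambda=0$ the tensor is a sum of two rank-one tensors.

\textbf{Step 2: budgets.} Let $\PP_0$ be the law of the interaction when $\cX\equiv1/2$. Let $\PP_{a^*}$ be its law under \eqref{eq:inst}, averaged over $u$. Let $E_{a^*}$ be the event that
\begin{itemize}
\item[(i)] arm $a^*$ is pulled at most $100n/K$ times,
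\item[(ii)] each element of $\cC$ appears at most $\kappa n/S_k$ times, and
\item[(iii)] $\hat\pi(a^*)\le100/K$.
\end{itemize}
On every history, each of (i) and (iii) fails for at most $K/100$ values of $a^*$. A binomial variable with mean $v$ exceeds $2v+x$ with probability at most $e^{(e-1)v-2v-x}\le e^{-x}$. Since $n/S_k\ge1$, a union bound shows that (ii) fails with probability at most $0.01$. Hence
\begin{equation}\label{eq:null}
\frac1K\sum_{a^*}\PP_0(E_{a^*})\ge0.97 .
\end{equation}

\textbf{Step 3: change of measure.} Fix $a^*$ and let $\xi_t=y_t-1/2$. Let $\alpha_t=\Delta\omega_{a_t}$ if the counts up to and including step $t$ obey (i) and (ii), and let $\alpha_t=0$ otherwise. Then $\alpha_t$ is determined before $\xi_t$ is observed, and
\[
\alpha_t^2\le2\Delta^2\one\{a_t=a^*\}+2\Delta^2\lambda^2 .
\]
The weights in Lemma~\ref{lem:adapt} therefore satisfy $w\le w'+w''$, where
\begin{align*}
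\|w'\|_\infty&\le2\Delta^2\kappa n/S_k,&\|w'\|_1&\le200\Delta^2n/K,\\
\|w''\|_\infty&\le2\Delta^2\lambda^2\kappa n/S_k,&\|w''\|_1&\le2\Delta^2\lambda^2n .
\end{align*}
With $\eta(w)=\|w\|_\infty^{1/k}\|w\|_1^{1-1/k}$, this gives
\[
\eta(w')+\eta(w'')\le\frac{200\kappa\Delta^2n}{S_k^{1/k}K^{1-1/k}}+\frac{2\kappa\lambda^2\Delta^2n}{S_k^{1/k}}\le202\kappa\gamma=\frac{16^{-J}}{2e}.
\]
Since $\eta$ is homogeneous of degree one, Lemma~\ref{lem:fixed} yields $\Psi(16^Jw)\le2$. Also $\|w\|_1\le2n\Delta^2\le m'$. By Lemma~\ref{lem:adapt},
\[
\log\E_0\bar Z^2\le4^{-9}+4^{-4}<0.004 .
\]
As $\E_0\bar Z=1$, it follows that $\E_0|\bar Z-1|\le0.07$. On $E_{a^*}$ no amplitude has been cut off, so $d\PP_{a^*}/d\PP_0=\bar Z$ there. Thus $\PP_{a^*}(E_{a^*})\ge\PP_0(E_{a^*})-0.07$.

\textbf{Step 4: simple regret.} By \eqref{eq:null} and Step 3, the event $E_{a^*}$ has probability at least $0.9$ under the prior. Hence $\E\hat\pi(a^*)\le100/K+0.1\le0.2$. In a context with $u(c)=1$, every arm other than $a^*$ loses at least $\Delta(1-2\lambda)\ge\Delta/2$. Therefore
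\begin{equation}\label{eq:core}
\E[\SR_n]\ge\frac\Delta2\,\E\big[\nu\{c:u(c)=1\}-\hat\pi(a^*)\big]\ge\frac\Delta2\,(0.5-0.2)\ge e^{-C\sqrt{\log m'}}\sqrt{m'/n}.
\end{equation}

\textbf{Step 5: two classical bounds.} These hold for all $K\ge2$. First take $\cX(c,a)=\frac12+\Delta\one\{a=a^*\}$, with $a^*$ uniform and $\Delta=\frac14\sqrt{K/n}$. The divergence $\mathrm{KL}(\PP_0\|\PP_{a^*})$ averages to $n\Delta^2/(2K)=1/32$. The inequalities of Pinsker and Jensen give $\E\hat\pi(a^*)\le1/K+1/8$, so
\begin{equation}\label{eq:K}
\E[\SR_n]\ge\tfrac3{32}\sqrt{K/n}.
\end{equation}
Next fix an arm $a_0$ and take $\cX(c,a)=\frac12+\Delta u_1(i_1)\one\{a=a_0\}$, with $\Delta=\frac14\sqrt{p_1/n}$. Flipping one sign changes the law by a divergence of at most $2\Delta^2n/p_1=1/8$, and hence by at most $1/4$ in total variation. For each $i_1$, the policy therefore decides wrongly whether to pull $a_0$ with probability at least $3/8$. Thus $\E[\SR_n]\ge\frac3{32}\sqrt{p_1/n}$.

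\textbf{Step 6: conclusion.} If $K<1000$, or if the maximum in \eqref{eq:m} equals $K$ or $p_1$, then $m\le1000\max(K,p_1)$ and Step 5 suffices. Otherwise apply \eqref{eq:core} with $\lambda=0$ and the maximizing $k$.

For cumulative regret, let the algorithm return the average of the $n$ decision rules it used. Then $\E[\SR_n]=\E[\mathrm R_n]/n$, because $c_t$ is independent of the past.

For uniform exploration we may assume $K\ge1000$, since otherwise $pK\le1000p$ and Step 5 applies. Repeat Steps 1--4 with $k=d_0$, $\lambda=0$ and $m'=pK\le n$. Replace (ii) by the condition that $a^*$ is pulled at most $\kappa n/(SK)$ times in each context. These counts are binomial with mean $n/(SK)\ge1$, so \eqref{eq:null} still holds. Now $w''=0$ and $\eta(w')\le200\kappa\Delta^2n/(pK)=200\kappa\gamma$. The rest is unchanged.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper}}

Each pass of the outer loop uses at most $(2+2T\ell)N$ steps, so the total is at most $n$. If $N=0$, then $n\le CKL^3$ and the bound is trivial. Otherwise $N\ge n/(CL^3)$.

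Below we use at most $CL^3K^2$ events. Each fails with probability at most $C\delta$, conditionally on the relevant past. All of them hold with probability at least $1-C/n$. Since $\SR_n\le2$, it suffices to argue on their intersection.

\textbf{Step 1: block estimates.} Suppose that for $N$ steps, arm $a$ is pulled with probability $q/K$ whenever the context lies in $B$. We claim that, with probability at least $1-2\delta$,
\begin{equation}\label{eq:blockerr}
\|(\hat f_{B,a}-X_a)\one_B\|^2\le\tau/q .
\end{equation}
The number $N'$ of such pulls is binomial with mean $v=N\nu(B)q/K$. If $v<\Lambda$, the left side of \eqref{eq:blockerr} is at most $4\nu(B)\le\tau/q$. Otherwise $N'\ge v/2$ except with probability $e^{-\Lambda/8}\le\delta$. Given the times of these pulls, their contexts are independent draws from $\nu(\cdot\mid B)$. Lemma~\ref{lem:block} then bounds the left side by $2\nu(B)\Lambda/v\le\tau/q$.

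Let $f_i$ be the true column of the $i$th anchor. Taking $q=K$ and summing over at most $K$ blocks gives
\begin{equation}\label{eq:anchor}
\|\hat f_i-f_i\|^2\le\tau .
\end{equation}

\textbf{Step 2: the audit.} Fix a pass and an arm $a$, and condition on $\hat X_a$. Put $e_B=\|(\hat X_a-X_a)\one_B\|^2$ and $e_{\rm tot}=\sum_Be_B$. We show that
\begin{equation}\label{eq:audit}
e_{\rm tot}\le\frac\theta{32\ell}\ \Longrightarrow\ a\text{ is not flagged},\qquad
e_{\rm tot}\ge8\ell\theta\ \Longrightarrow\ a\text{ is flagged}.
\end{equation}
The function averaged in $D_{B,a}$ is bounded by $(1+\sqrt T)^2$, and $TL/N\le C\tau/q$. So \eqref{eq:bern} and \eqref{eq:blockerr} give
\[
e_B/4-C\tau/q\le D_{B,a}\le4e_B+C\tau/q .
\]
For large $C_2$, an assigned block at scale $q$ therefore triggers an alarm if $e_B\ge8\theta/q$, and does not if $e_B\le\theta/(8q)$. At scale $q$, each block is assigned to $a$ independently with probability $1/q$.

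Suppose $e_{\rm tot}\le\theta/(32\ell)$. At scale $q$, at most $8qe_{\rm tot}/\theta$ blocks have $e_B>\theta/(8q)$. The probability that an audit assigns such a block to $a$ at some scale is at most $8\ell e_{\rm tot}/\theta\le1/4$.

Suppose $e_{\rm tot}\ge8\ell\theta$. Sort the block errors as $e_{(1)}\ge e_{(2)}\ge\cdots$, padded with zeros. Grouping the indices dyadically gives
\[
e_{\rm tot}\le\sum_{q\in\{1,2,4,\dots,K\}}q\,e_{(q)} .
\]
Hence, for some $q$, at least $q$ blocks have $e_B\ge8\theta/q$. An audit assigns one of them to $a$ at that scale with probability at least $1-(1-1/q)^q>0.6$.

These assignment events are independent across the $T$ audits. Hoeffding's inequality now proves \eqref{eq:audit}, with failure probability at most $\delta$ when $C_1$ is large.

\textbf{Step 3: termination.} We use a determinant potential, as in Abbasi-Yadkori et al.\ (2011). Let $V\subseteq L^2(\nu)$ be the span of the true columns. On $V$ define
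\[
\Sigma_j=\tau I+\sum_{i\le j}f_i\otimes f_i .
\]
Suppose that $\langle X_a,\Sigma_j^{-1}X_a\rangle\le1$ in pass $j$. Put $\beta_i=\langle f_i,\Sigma_j^{-1}X_a\rangle$ and $g=\sqrt\tau\,\Sigma_j^{-1}X_a$. Then
\[
X_a=\sum_{i\le j}\beta_if_i+\sqrt\tau\,g,\qquad\|\beta\|_2^2+\|g\|^2\le1 .
\]
By \eqref{eq:anchor} and the Cauchy--Schwarz inequality, the squared distance from $X_a$ to $\cF_j$ is at most $(j+1)\tau\le T\tau$. The class $\cF_j$ satisfies the conditions of Lemma~\ref{lem:ls} with $A=\sqrt T$ and $H\le CL^2$. For large $C_2$ we obtain
\[
\|\hat X_a-X_a\|^2\le CT\tau+CL^3K/N\le\theta/(32\ell).
\]
By \eqref{eq:audit}, arm $a$ is not flagged.

Every new anchor thus satisfies $\langle f_{j+1},\Sigma_j^{-1}f_{j+1}\rangle>1$, so $\det\Sigma_{j+1}>2\det\Sigma_j$. If all $T$ passes added an anchor, then $\|f_i\|\le1$ and $\tau\ge1/n$ would give $2^T\le(1+Tn)^\rho$. This is false for large $C_1$. Hence some pass flags no arm.

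\textbf{Step 4: the returned policy.} In that pass, \eqref{eq:audit} gives $\|\hat X_a-X_a\|^2\le8\ell\theta\le CL^9m/n$ for every $a$. These errors lie in the span of the true columns and the $\hat f_i$, which has dimension at most $\rho+T$. By Lemma~\ref{lem:greedy},
\[
\SR_n\le2(\rho+T)\sqrt{8\ell\theta}\le CL^6\sqrt{m/n}.
\]
Apart from the block estimator, the only optimization problems in the algorithm are least squares over a Euclidean ball and maximization over the arms. The claim on running time follows from Lemma~\ref{lem:block}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:coh}}

\textbf{Lower bound.} The tensors behind \eqref{eq:K} have identical rows with entries in $[1/2,3/4]$, so their coherence is at most $9/4$. Since $K\ge p$, this settles the cases $d_0=1$, $\mu<80$ and $K<1000$, in which $m_\mu\le CK$.

In the remaining case use \eqref{eq:inst} with $k=d_0$, $\lambda^2=5/\mu$ and $z_a=(-1)^{i_d}$. The Tucker ranks are at most $3$, and the row space is contained in the span of $\omega$ and the all-ones vector. Let $\bar\omega$ be the mean of $\omega$. Among the arms other than $a^*$ there are at least $K/4$ disjoint pairs with opposite values of $z$. Hence $\sum_a(\omega_a-\bar\omega)^2\ge K\lambda^2/2$. Also $|\omega_a-\bar\omega|\le3/2$. The coherence is therefore at most
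\[
1+K\,\frac{\max_a(\omega_a-\bar\omega)^2}{\sum_a(\omega_a-\bar\omega)^2}\le1+\frac{9}{2\lambda^2}\le\mu .
\]
The larger of \eqref{eq:core} and \eqref{eq:K} gives the claim.

\textbf{Upper bound.} In view of Theorem~\ref{thm:upper}, it suffices to achieve $C\sqrt{(K+\mu p)L/n}$. We may assume $n\ge2K$. As before, the estimates below all hold with probability at least $1-C/n$.

Pull uniformly random arms for $\lfloor n/2\rfloor$ steps. Let $\tilde\cX$ be the least squares fit over all tensors satisfying Assumption~\ref{as:rank}. Lemma~\ref{lem:ls} and \eqref{eq:net} give
\[
\frac1K\sum_a\|\tilde X_a-X_a\|^2\le CpL/n .
\]
We have $X_a=\sum_{a'}\Pi_{aa'}X_{a'}$ and $\sum_{a'}\Pi_{aa'}^2=\Pi_{aa}\le\mu/K$. By the Cauchy--Schwarz inequality, $v_a=\sum_{a'}\Pi_{aa'}\tilde X_{a'}$ satisfies $\|v_a-X_a\|^2\le C\mu pL/n$.

As in the proof of Lemma~\ref{lem:greedy}, choose at most $\rho$ columns $g_i$ of $\tilde\cX$ that express every column of $\tilde\cX$ with coefficients in $[-1,1]$. Since $\sum_{a'}|\Pi_{aa'}|\le\sqrt K$, each $v_a$ belongs to
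\[
\mathcal G=\Big\{\sum_i\beta_ig_i:\|\beta\|_\infty\le\sqrt K\Big\}.
\]
Let $[g]$ denote $g$ clipped to $[-2,2]$. Pull each arm $a$ for $\lfloor n/(2K)\rfloor$ steps, and choose $\hat X_a\in\mathcal G$ to minimize the squared loss of $[\hat X_a]$. Clipping does not increase the distance to $X_a$. Lemma~\ref{lem:ls}, with $A=2$ and $H\le CL$, therefore gives
\[
\|[\hat X_a]-X_a\|^2\le C(\mu p+K)L/n .
\]
Finally, $\min(1,|\hat X_a-X_a|)\le|[\hat X_a]-X_a|$ pointwise, and the functions $\hat X_a-X_a$ span at most $2\rho$ dimensions. Lemma~\ref{lem:greedy} completes the proof.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:adapt}}\label{sec:adapt}

Any product $u(c_1)\cdots u(c_q)$ is a character of the group, so its mean is $0$ or $1$. The power series of $\Psi$ thus has nonnegative coefficients, and $\Psi$ is nondecreasing in each coordinate.

For $f:\cC\to\mathbb R$ define
\[
Z(f)=\exp\Big(\sum_t\big[\alpha_tf(c_t)\xi_t-\alpha_t^2f(c_t)^2/2\big]\Big),\qquad
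\bar Z(f)=\E_uZ(fu).
\]
Successive conditioning gives $\E_0Z(f)=\E_0\bar Z(f)=1$. The variable in the lemma is $\bar Z(1)$. Expanding the square in the exponent shows that
\[
Z(f)Z(f')=Z(f+f')\exp\Big(\sum_cw(c)f(c)f'(c)\Big).
\]
Two independent uniform elements of the group can be written as $u$ and $u\sigma$, with $u$ and $\sigma$ independent and uniform. Therefore
\begin{equation}\label{eq:gauge}
\bar Z(f)^2=\E_\sigma\big[We^{Y}\big],\qquad
W=\bar Z\big(f(1+\sigma)\big),\qquad
Y=\sum_cw(c)f(c)^2\sigma(c).
\end{equation}
Thus $W$ has the same form as $\bar Z(f)$, with at most twice the amplitude. Define
\[
\Phi_j=\sup_{\|f\|_\infty\le2^j}\log\E_0\bar Z(f)^2 .
\]
Let $\E$ denote expectation under the product of $\PP_0$ and the law of $\sigma$, and let $\|f\|_\infty\le2^j$. Then $\E W=1$ and $Y\le4^jh$, so \eqref{eq:gauge} gives the crude bound $\Phi_j\le4^jh$.

Put $s=4^{-J-1}$ and let $0\le j\le J-1$. H\"older's inequality with three factors gives
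\[
\E\big[We^Y\big]=\E\big[W^{1-2s}\,(W^2)^s\,(e^{Y/s})^s\big]
\le(\E W)^{1-2s}\,(\E W^2)^s\,(\E e^{Y/s})^s .
\]
Here $\E W^2\le e^{\Phi_{j+1}}$. Under the product measure, $w$ is independent of $\sigma$, however adaptively it was formed. Since $f^2/s\le16^J$, monotonicity gives
\[
\E e^{Y/s}=\E_0\Psi(f^2w/s)\le\E_0\Psi(16^Jw)\le2 .
\]
We have shown that $\Phi_j\le s\Phi_{j+1}+s\log2$. Iterating this, and using the crude bound at $j=J$, yields
\[
\Phi_0\le(4s)^Jh+\frac{s\log2}{1-s}\le4^{-J^2}h+4^{-J-1}.\tag*{$\blacksquare$}
\]

\section{Auxiliary Results}\label{sec:aux}

\subsection{The second moment of a fixed design}

\begin{lemma}\label{lem:fixed}
Let $k\ge2$, and let $u$ and $\eta$ be as in Section~\ref{sec:prooflower}. If nonnegative weights satisfy $w\le w'+w''$ and $\eta(w')+\eta(w'')\le1/(2e)$, then $\Psi(w)\le2$.
\end{lemma}

\begin{proof}
Put $Y'=\sum_cw'(c)u(c)$. The $u(c)$ are distinct monomials of degree $k$ in independent signs. Hence $\E Y'=0$ and $\|Y'\|_{L^2}^2\le\|w'\|_\infty\|w'\|_1$. Also $|Y'|\le\|w'\|_1$.

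Hypercontractivity states that $\|P\|_{L^q}\le(q-1)^{k/2}\|P\|_{L^2}$ for $q\ge2$ and every polynomial $P$ of degree at most $k$ in independent uniform signs (O'Donnell, 2014, Theorem 9.21). Taking a weighted geometric mean of the two resulting bounds on $\|Y'\|_{L^q}$,
\[
\|Y'\|_{L^q}\le\|w'\|_1^{1-2/k}\Big(q^{k/2}\sqrt{\|w'\|_\infty\|w'\|_1}\Big)^{2/k}=q\,\eta(w').
\]
The same holds for $Y''=\sum_cw''(c)u(c)$, so $\|Y'+Y''\|_{L^q}\le q/(2e)$. By the monotonicity of $\Psi$ and $q!\ge(q/e)^q$,
\[
\Psi(w)\le\E e^{Y'+Y''}\le1+\sum_{q\ge2}2^{-q}\le2 .\qedhere
\]
\end{proof}

\subsection{Least squares and the block estimator}

Let $\|g\|_N^2$ be the average of $g^2$ over $N$ independent sample points, and let $\|g\|^2$ be its mean. If $|g|\le A$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:bern}
\tfrac12\|g\|^2-CA^2x/N\le\|g\|_N^2\le2\|g\|^2+CA^2x/N .
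\end{equation}
The next lemma is a standard oracle inequality.

\begin{lemma}\label{lem:ls}
Let $y_t=f(x_t)+\epsilon_t$ for $t\le N$, with i.i.d.\ $x_t$, independent standard Gaussian noise and $|f|\le1$. Let $\cF$ be a compact class of functions bounded by $A\ge1$, which contains a $1/N$-net in supremum norm of size at most $e^H$. With probability at least $1-\delta$, the least squares fit $\hat f\in\cF$ satisfies
\[
\|\hat f-f\|^2\le C\min_{g\in\cF}\|g-f\|^2+CA^2\big(H+\log(e/\delta)\big)/N .
\]
\end{lemma}

\begin{proof}
The fit minimizes $Q(g)=\|g-f\|_N^2-\frac2N\sum_t\epsilon_t(g-f)(x_t)$. For fixed $g$, the Gaussian tail bound shows that the second term has absolute value at most $\frac12\|g-f\|_N^2+4x/N$, with probability at least $1-2e^{-x}$. Take $x=H+\log(10/\delta)$. With \eqref{eq:bern} and a union bound,
\[
\tfrac14\|g-f\|^2-CA^2x/N\le Q(g)\le3\|g-f\|^2+CA^2x/N
\]
holds for all net points and for a best approximation $g^*$ of $f$ in $\cF$. Moreover, $\frac1N\sum_t|\epsilon_t|\le1+\sqrt{2x}$ with probability at least $1-e^{-x}$. On these events, replacing $\hat f$ by its nearest net point changes $Q(\hat f)$ and $\|\hat f-f\|^2$ by at most $CA^2x/N$. Now use $Q(\hat f)\le Q(g^*)$.
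\end{proof}

Consider the tensors of order at most $d$ with sides at most $P$, Tucker ranks at most $r$ and entries in $[-1,1]$. Each has orthonormal factors and a core of Frobenius norm at most $P^{d/2}$. These comprise at most $r^d+drP$ parameters, and the entries are Lipschitz in them with a constant polynomial in $P$. A grid on the parameters shows that this compact class has a $1/N$-net with
\begin{equation}\label{eq:net}
H\le CP\log(2PN).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
If $N'<b$, the zero function has the required accuracy. Otherwise use least squares over the tensors on $B$ with Tucker ranks at most $r$ and entries in $[-1,1]$. Lemma~\ref{lem:ls} and \eqref{eq:net} with $P=3b$ bound the error by $CbL/N'$.

Now let $d_0\le2$, let $\nu$ be uniform and let $N'\ge b$. The restriction of $X_a$ to $B$ is a $b_1\times b_2$ matrix $F$ of rank at most $r$, with $b_1,b_2\le3b$. Let $\tilde F$ be the average of the matrices $b_1b_2\,y_t\,\mathbf e_{i_{1,t}}\mathbf e_{i_{2,t}}^\top$, where $b_2=1$ if $d_0=1$. Except with probability $\delta/2$, every noise variable equals its symmetric truncation at level $C\sqrt L$. With truncated noise, the summands have mean $F$ and norm at most $Cb_1b_2\sqrt L$, and both of their second moment matrices have norm at most $6b\,b_1b_2$.

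The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) applies to independent centered $b_1\times b_2$ matrices of norm at most $R$ whose two summed second moment matrices have norm at most $v$. It states that their sum exceeds $x$ in norm with probability at most $(b_1+b_2)\exp\{-x^2/(2v+2Rx/3)\}$. Thus, with probability at least $1-\delta$,
\[
\frac{\|\tilde F-F\|_{\rm op}^2}{b_1b_2}\le C\Big(\frac{bL}{N'}+\frac{b^2L^3}{(N')^2}\Big)\le\frac{CbL^3}{N'} .
\]
The best rank-$r$ approximation $\hat F$ of $\tilde F$ satisfies $\|\hat F-F\|_F^2\le8r\|\tilde F-F\|_{\rm op}^2$. Clipping $\hat F$ to $[-1,1]$ does not increase the error.
\end{proof}

\subsection{From column errors to simple regret}

\begin{lemma}\label{lem:greedy}
Suppose $\|\cX\|_\infty\le1$, and suppose the errors $R_a=\hat X_a-X_a$ span a space of dimension $D$. The policy $c\mapsto\arg\max_a\hat X_a(c)$ has simple regret at most $2D\max_a\|\min(1,|R_a|)\|$.
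\end{lemma}

\begin{proof}
Choose $R_{a_1},\dots,R_{a_D}$ with the largest absolute determinant in some basis of their span. By Cramer's rule, every $R_a$ is a combination of these with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch and Kleinberg (2008). In context $c$ the policy loses at most
\[
2\min\big(1,\max_a|R_a(c)|\big)\le2\sum_{i\le D}\min\big(1,|R_{a_i}(c)|\big).
\]
Averaging over $c$ and applying the Cauchy--Schwarz inequality proves the claim.
\end{proof}

\end{document}
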